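# Scaled three-term conjugate gradient methods with positive parameters under a well-defined monotone line search for nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bojari and Eslahchi stated that their three-parameter family of conjugate gradient methods converges for general smooth functions under a modified weak Wolfe-Powell line search. We show that this line search admits only finitely many steps, so that the statement is vacuous, and we construct a well-defined monotone replacement. Assume that the initial level set is bounded, that the gradient is Lipschitz continuous near it, and that the three parameters are positive. Then the unmodified directions reach any positive gradient tolerance within a number of iterations bounded independently of the dimension. Moreover, every accumulation point is joined to a stationary point by a possibly degenerate segment on which the objective is constant. In particular, the whole gradient sequence tends to zero for real analytic objectives. The results concern exact arithmetic, and the cost of the line search is not bounded.

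*2020 Mathematics Subject Classification.* 90C30, 90C26, 65K05.

*Keywords.* Nonconvex optimization, Three-term conjugate gradient method, Global convergence, Monotone line search.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient (CG) method generates $x_{k+1}=x_k+\alpha_kd_k$, starting from $d_0=-g_0$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A step with $\alpha_k>0$ is a weak Wolfe-Powell (WWP) step if

$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma_2g_k^Td_k, \tag{2}$$

where $0<\sigma_1<\sigma_2<1$. The first inequality is the Armijo condition.

Bojari and Eslahchi [2] introduced the family *STTCGF*,

$$d_{k+1}=-\tau_1g_{k+1}+\frac{\tau_1g_{k+1}^Ty_k-\tau_2c_k\|y_k\|^2-\tau_3g_{k+1}^Ts_k}{d_k^Ty_k}\,d_k-\tau_1c_ky_k,\qquad c_k=\frac{g_{k+1}^Ts_k}{y_k^Ts_k}, \tag{3}$$

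with $0<\tau_1\le1$ and $\tau_2,\tau_3\ge0$. The member $(1,0,0)$ is the three-term Hestenes-Stiefel (HS) method of Zhang, Zhou and Li [14]. The member tested in [2] is $(0.7,0.2,0.75)$.

Under exact line searches, (3) generates the same iterates as the HS and Polak-Ribière-Polyak (PRP) methods. These can fail on nonconvex functions, as shown by Powell [12], Dai [3] and, with unbounded level sets and arbitrary Wolfe constants, Diao [5]. The usual remedy is to change the direction. One truncates the CG parameter, as in Gilbert and Nocedal [6], Hager and Zhang [8] and Dai and Kou [4], or one modifies the update formula, as in [1, 9, 14].

Another remedy is to keep the direction and change the line search. Grippo and Lucidi [7] did this for PRP by testing the next direction before accepting a step; see also Yuan, Wei and Lu [13]. For PRP, a short step makes the CG parameter small. This fails for (3), because the denominator $d_k^Ty_k$ shrinks with the step.

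Three convergence theorems for (3) appear in [2]. The first needs uniform convexity. The second gives $\liminf\|g_k\|=0$ under a positive lower bound on $s_k^Ty_k$ or on $\alpha_k$. The main one, [2, Theorem 4.3], asserts $g_k\to0$ for general smooth functions under a line search called M-WWP. However, no infinite sequence satisfies its hypotheses (Proposition 4.1 below). We know of no earlier monotone line search that makes (3) converge on this class of functions.

Assuming a bounded level set and a Lipschitz gradient, we obtain the following results.

- For $\tau_2,\tau_3>0$ we give a well-defined line search. All its steps satisfy the Armijo condition, and all directions are given by (3) and have the sufficient descent property.
- With this line search, $\|g_k\|<\epsilon$ is reached within a dimension-free number of iterations. No convexity and no hypothesis on the generated sequence is needed.
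- With the same line search, $g_k\to0$ unless $f$ is constant on a segment joining a nonstationary point to a stationary point.
- For all $\tau_2,\tau_3\ge0$, WWP steps with a simple additional test give $g_k\to0$ when $f$ is real analytic.

The main new ingredient concerns steps that nearly reverse the search direction, which are the steps that truncation is designed to remove. We show that when the line search cannot avoid a reversal, formula (3) is unstable under very short steps. This instability increases the rate of descent by an arbitrarily large factor.

Section 2 rewrites the family in a convenient form. Section 3 analyses WWP steps. Section 4 contains the new line search and the main theorem, and Section 5 concludes.

## 2. The three-term family and its properties

Put

$$\lambda=\frac{\tau_2}{\tau_1},\qquad \nu=\frac{\tau_3}{\tau_1},\qquad u_k=\frac{d_k}{\|d_k\|},\qquad p_k=-g_k^Tu_k,\qquad t_k=\|s_k\|.$$

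For a trial length $t>0$ at $x_k$, define

$$\varphi_k(t)=f(x_k+tu_k),\quad g_+=g(x_k+tu_k),\quad y=g_+-g_k,\quad q=u_k^Ty,\quad P=-g_+^Tu_k=p_k-q.$$

When $q\ne0$, define also

$$z=\frac Pq\,y,\qquad \Lambda=\lambda+\frac{\nu tq}{\|y\|^2},\qquad S=\|g_+\|^2+\Lambda\|z\|^2,$$

$$B=\frac{g_+^Ty+\nu Pt}{q}+\frac{\lambda P\|y\|^2}{q^2}=\frac{g_+^Ty}{q}+\frac{\Lambda P\|y\|^2}{q^2}. \tag{4}$$

We write $d_+,u_+,p_+$ for the values that $d_{k+1},u_{k+1},p_{k+1}$ take if the trial is accepted, and $B_k$ for the value of $B$ at the accepted step. We set $\operatorname{sign}0=1$.

**Proposition 2.1.** *If $q\ne0$, then*

$$d_+=\tau_1(Bu_k+z-g_+),\qquad g_+^Td_+=-\tau_1S. \tag{5}$$

*Hence $g_+^Td_+\le-\tau_1\|g_+\|^2$ whenever $\Lambda\ge0$, whatever the sign of $q$.*

*Proof.* Substituting $s_k=tu_k$ and $c_k=-P/q$ in (3) gives the first identity. The second follows from $PB=g_+^Tz+\Lambda\|z\|^2$. □

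**Proposition 2.2.** *Let $q\ne0$, $g_+\ne0$ and $\Lambda\ge0$. Then*

$$\frac1{p_+}\le\frac{\|g_+\|+\|z\|+|B|}{S},\qquad \|u_+-(\operatorname{sign}B)u_k\|\le2p_+\frac{\|g_+\|+\|z\|}{S}. \tag{6}$$

*If moreover $\Lambda\ge\lambda/2>0$, then with $K=1+1/\sqrt{2\lambda}$,*

$$\frac1{p_+}\le\frac K{\|g_+\|}+\frac{|B|}S,\qquad |P|\le2Kp_+,\qquad \|u_+-(\operatorname{sign}B)u_k\|\le\frac{2Kp_+}{\|g_+\|}. \tag{7}$$

*Proof.* By (5), the vector $Bu_k+z-g_+$ has norm $S/p_+$. This norm differs from $|B|$ by at most $\|z-g_+\|$, which gives (6).

Let $w=\|z\|/\|g_+\|$. If $\Lambda\ge\lambda/2>0$, then $w/(1+\Lambda w^2)\le K-1$. Therefore $\|g_+\|+\|z\|\le KS/\|g_+\|$ and $|PB|\le KS$. Together with (6) and $|P|\le\|g_+\|$, this gives (7). □

**Algorithm 2.3 (STTCGF).** Choose $x_0$ and set $d_0=-g_0$. For $k=0,1,\dots$, select $t_k>0$ by a line search and set $x_{k+1}=x_k+t_ku_k$. Then compute $d_{k+1}$ by (3). Stop as soon as an iterate is stationary.

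## 3. Convergence analysis for WWP steps

We use the assumption of [2], with the level set taken closed.

**Assumption 3.1.** *The function $f$ is continuously differentiable, and:*

*i) the set $\Omega=\{x:f(x)\le f_0\}$ is bounded, with diameter at most $D$;*

*ii) $g$ is $L$-Lipschitz on $\{x:\operatorname{dist}(x,\Omega)\le R\}$ for some $R>0$.*

**Remark 3.2.** The set $\Omega$ contains a global minimizer. Hence $\|g\|\le LD$ on $\Omega$, and $\Delta=f_0-\min f$ is finite. Given $\eta>0$, a *constant* means a positive number depending only on $\eta,L,D,R,\Delta$ and the scalar parameters of the method. The letters $c,C$ denote constants that may change from line to line.

The first assertion of the next lemma is Zoutendijk's estimate.

**Lemma 3.3.** *Let Assumption 3.1 hold. Every WWP step along a descent direction from $x_k\in\Omega$ satisfies*

$$f_k-f_{k+1}\ge\sigma_1(1-\sigma_2)p_k^2/L. \tag{8}$$

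*There is a constant $C_1\ge1$ such that, if also $\|g_{k+1}\|\ge\eta$, then*

$$p_k\le C_1p_{k+1},\qquad \|u_{k+1}-(\operatorname{sign}B_k)u_k\|\le C_1p_{k+1}, \tag{9}$$

$$p_k\le C_1t_kp_{k+1}\quad\text{whenever }p_{k+1}\le1/C_1. \tag{10}$$

*Proof.* We have $(1-\sigma_2)p_k\le q\le\|y\|\le Lt_k$, so the Armijo condition gives (8). Also $|P|\le p_k+q\le Cq$. Hence $\|z\|\le C$ and, by (4), $|B|\le Ct_k/p_k$. Since $S\ge\eta^2$, (6) gives the second part of (9) and

$$p_k/p_{k+1}\le C(p_k+t_k).$$

The right side is bounded, which gives the first part of (9). If $Cp_{k+1}\le1/2$, the term $Cp_k$ can be absorbed on the left, which gives (10). □

The next lemma is a finite version of the argument of Gilbert and Nocedal [6].

**Lemma 3.4.** *Under Assumption 3.1 there are constants $a_1\le1$ and $\rho_1$ with the following property. Suppose that $x_i\in\Omega$, that steps $i,\dots,l-1$ are WWP steps, and that $B_j>0$ for $i<j<l$. Suppose also that $\|g_j\|\ge\eta$ and $0<p_j\le\rho_1$ for $i\le j\le l$. Then*

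$$p_l\ge a_12^{l-i}p_i.$$

*Proof.* Take $M=\lceil4C_1D\rceil$ and $\rho_1=1/(2MC_1)$. Consider steps $j,\dots,j+M-1$ with $i<j$ and $j+M\le l$. By (9), their unit directions lie within $1/2$ of $u_j$. Their total length is therefore at most $2u_j^T(x_{j+M}-x_j)\le2D$. By (10) and the arithmetic-geometric mean inequality,

$$p_j/p_{j+M}\le(2C_1D/M)^M\le2^{-M}.$$

Such groups cover all but at most $M$ of the steps, and (9) applies to the rest. So we may take $a_1=(2C_1)^{-M}$. □

To study the whole gradient sequence, fix positive integers $\mu_k\to\infty$, growing as slowly as desired. We call step $k$ *downward* if

$$f\big(x_k+(i/\mu_k)s_k\big)\ \text{ is strictly decreasing in } i=0,1,\dots,\mu_k.$$

This is a finite test for the strongly downward steps of Ortega and Rheinboldt [10, Section 14.1]. If $f_k\downarrow f_\infty$, then $f\to f_\infty$ uniformly on the downward steps $[x_k,x_{k+1}]$, because $f$ is uniformly continuous on bounded sets. The same holds on steps whose lengths tend to zero.

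**Lemma 3.5.** *Let Assumption 3.1 hold and let $f_k\downarrow f_\infty$. Consider a sequence of index pairs $k<k'$ with $x_k\to x^*$ and $x_{k'}\to x'$. Suppose that $f\to f_\infty$ uniformly on the polygon with vertices $x_k,\dots,x_{k'}$, and that*

$$\Theta:=\sum_{j=k}^{k'-2}\min_\pm\|u_{j+1}\pm u_j\|\to0.$$

*Then $f=f_\infty$ on $[x^*,x']$.*

*Proof.* Let $\Pi_j=I-u_ju_j^T$, so that $\sum_{j=k}^{k'-2}\|\Pi_{j+1}-\Pi_j\|\le2\Theta$. Since $\Pi_js_j=0$,

$$\|\Pi_{j+1}(x_{j+1}-x_k)\|\le\|\Pi_j(x_j-x_k)\|+D\|\Pi_{j+1}-\Pi_j\|.$$

Thus every point $x$ of step $j$ satisfies $\|\Pi_j(x-x_k)\|\le2D\Theta$, and hence $\|\Pi_k(x-x_k)\|\le4D\Theta$. By convexity, the last bound also holds on $[x_k,x_{k'}]$.

Each point of this segment has the same $u_k$-coordinate as some point of the polygon, so it lies within $8D\Theta$ of the polygon. Passing to the limit proves the lemma. □

Powell [11] showed that PRP with exact steps tending to zero has $\liminf\|g_k\|=0$. Lemma 3.5 gives the full limit in the following setting.

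**Theorem 3.6.** *Let Assumption 3.1 hold and let $\tau_2,\tau_3\ge0$. Suppose that $f$ is constant on no nondegenerate segment in $\Omega$, as is the case when $f$ is real analytic. If Algorithm 2.3 generates an infinite sequence of downward WWP steps, then $g_k\to0$.*

*Proof.* An analytic function that is constant on a segment is constant on the whole line, which is impossible for a segment in the bounded set $\Omega$.

By (8), $p_k\to0$. Also $t_k\to0$, since otherwise the steps would accumulate at a nondegenerate segment on which $f=f_\infty$.

Suppose that $x_k\to x^*$ along a subsequence and that $\eta=\|g(x^*)\|/2>0$. For large $j$, (10) gives $p_{j+1}\ge2p_j$ whenever $\|g_{j+1}\|\ge\eta$. So there is a first $k'>k$ with $\|g_{k'}\|<\eta$, and (9) gives $\Theta\le2C_1p_{k'-1}\to0$. Along a further subsequence $x_{k'}\to x'$, and $x'\ne x^*$ because $\|g(x')\|\le\eta$. Lemma 3.5 now gives a contradiction. □

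Downward WWP steps always exist: the interval $J$ in the proof of Theorem 4.3 consists of such steps.

## 4. The new monotone line search technique

For $\alpha_k>0$, the first M-WWP condition of [2] reads

$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k-\delta'e^{-\|s_k\|^2/2}, \tag{11}$$

with a fixed $\delta'\in(0,1)$.

**Proposition 4.1.** *Under Assumption 3.1, a descent method whose steps satisfy (11) makes at most $\Delta e^{D^2/2}/\delta'$ steps.*

*Proof.* The iterates stay in $\Omega$, so each step lowers $f$ by at least $\delta'e^{-D^2/2}$. □

For $f(x)=x^2/2$ and small $x_0\ne0$, not even one step exists. The existence proof in [2, Theorem 4.1] overlooks that the exponential term, defined there to be zero at $\alpha=0$, is discontinuous at that point.

From now on $\tau_2,\tau_3>0$, and $\delta\in(0,1)$ is fixed. We need two definitions.

**Certified steps.** Put $N=\lceil1/p_k\rceil+2$ and $m=\lceil\ln N\rceil$. A downward WWP step from $x_k$ is *certified* if it comes with a number $r>0$ such that $v=\big(g(x_{k+1}+ru_k)-g_{k+1}\big)/r$ satisfies

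$$N^{m+2}r<N^{-2},\qquad u_k^Tv>\frac{(\sigma_2-\sigma_1)p_k}{(1+t_k)^2}, \tag{12}$$

$$\|g(x_{k+1}+iru_k)-g_{k+1}-irv\|<r\quad\text{for all integers }|i|\le N^{m+2}. \tag{13}$$

Thus, near the new iterate, the search line has some positive curvature and $g$ is nearly affine along it.

**Probes.** Let $N,m,r$ belong to the latest certified step, let $1\le i\le m$, and put $h=N^ir$. An *$i$-th probe* at the current iterate $x_k$ is a length $t\in(h,Nh)$ with

$$\left|\frac{q(t)}t-\frac{2\big(\varphi_k(Nh)-\varphi_k(h)+p_k(N-1)h\big)}{(N^2-1)h^2}\right|<N^{-2}. \tag{14}$$

By (12), all probes are shorter than $N^{-2}$.

**Algorithm 4.2 (C-WWP line search).** Begin at Stage 1. After every accepted step, the direction is updated by (3) and $k$ increases by one.

*Stage 1.* If $p_k\ge\delta\|g_k\|$, take any WWP step and repeat Stage 1. Otherwise take a certified step and go to Stage 2.

*Stage 2.* If $p_k\ge\delta\|g_k\|$, go to Stage 1. Otherwise take a step of any one of the following types.

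- (a) A certified step with $B>0$. Then repeat Stage 2.
- (b) A downward Armijo step with $q>0$ and $|B|<\|g_+\|$. Then go to Stage 1.
- (c) A WWP step with $t<N^{-2}$, where $N$ belongs to the latest certified step. Then go to Stage 1.
- (d) A first probe satisfying the Armijo condition, $q>0$ and $B<0$. Then go to Stage 3.

*Stage 3.* For $i=2,\dots,m$, choose any $i$-th probe. Accept it if it satisfies the Armijo condition and

$$q\ne0,\qquad g_+\ne0,\qquad \Lambda>\lambda/2,\qquad p_k<\min\{p_+,N^{-1/2}\}. \tag{15}$$

At the first rejection, or after $i=m$, go to Stage 1.

We call the steps of Stage 1 and those of type (a) *main* steps, and their indices main indices. All main steps are WWP steps. Two consecutive main steps are separated by a block of at most $m$ *auxiliary* steps.

**Theorem 4.3.** *Let Assumption 3.1 hold and let $\tau_2,\tau_3>0$. Each choice required by C-WWP can be made with finitely many evaluations of $f$ and $g$ on the current search line. Every accepted step satisfies the Armijo condition and $d_k^Ty_k\ne0$, and $g_k^Td_k\le-\tau_1\|g_k\|^2$ for all $k$.*

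*Proof.* Every acceptable step satisfies the Armijo condition, $q\ne0$ and $\Lambda\ge\lambda/2$. So the second assertion follows inductively from Proposition 2.1. For the first, we show that each choice can be made with all inequalities strict. An enumeration of rational $t$ and $r$ then terminates.

*Certified steps.* Since $f$ is bounded below, there is a first $t'>0$ with $P(t')=\sigma_1p_k$. All lengths in $(0,t']$ are downward, satisfy the Armijo condition strictly, and have $g_+\ne0$. Let $t''$ be the last length below $t'$ with $P(t'')=\sigma_2p_k$. All lengths in $J=(t'',t')$ satisfy (2) strictly.

The map $t\mapsto g(x_k+tu_k)$ is Lipschitz on $J$, and

$$\int_J\varphi_k''(t)\,dt=(\sigma_2-\sigma_1)p_k,\qquad \int_J\frac{dt}{(1+t)^2}<1.$$

So this map has a derivative $v_0$ at some $T\in J$ with $u_k^Tv_0>(\sigma_2-\sigma_1)p_k/(1+T)^2$. At this point $v\to v_0$ as $r\to0$, and each of the finitely many left sides of (13) is $o(r)$. Hence $T$ is certified for small $r$.

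*Probes.* Apply Cauchy's mean value theorem to $\varphi_k(t)+p_kt$ and $t^2/2$ on $[h,Nh]$. It gives a $t\in(h,Nh)$ at which the left side of (14) vanishes.

*Stage 2.* Take $T$ as above. If $B(T)>0$, type (a) is available. If $B(T)=0$, type (b) is available. If $T<N^{-2}$, type (c) is available.

Otherwise $B(T)<0$ and any first probe $t^*$ is smaller than $T$. If $q(t^*)>0$ and $B(t^*)<0$, type (d) is available. In the remaining case it suffices to find a zero of $B$ in $[t^*,T)$ at which $q>0$, since this gives type (b).

If $q>0$ on $[t^*,T]$, then $B(t^*)\ge0>B(T)$, and such a zero exists. If not, let $t^\circ\ge t^*$ be the last zero of $q$ before $T$. Then $q>0$ on $(t^\circ,T]$ and $P(t^\circ)=p_k$. By (4),

$$q^2B=q\,(g_+^Ty+\nu Pt)+\lambda P\|y\|^2.$$

If $y(t^\circ)\ne0$, the right side has a positive limit as $t\downarrow t^\circ$. If $y(t^\circ)=0$, the expression in parentheses tends to $\nu p_kt^\circ>0$. In both cases $B>0$ just to the right of $t^\circ$, so $B$ vanishes somewhere in $(t^\circ,T)$. □

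The third property below is the central estimate of the paper.

**Theorem 4.4.** *Let Assumption 3.1 hold and let $\tau_2,\tau_3>0$. Let $b<a$ be consecutive main indices of C-WWP, with $\|g_j\|\ge\eta$ for $b\le j\le a$.*

*1) There is a constant $a_2\le1$ such that $p_{j'}\ge a_2p_j$ for $b\le j\le j'\le a$.*

*2) If step $b+1$ has type (b), then $p_a\ge\eta/(K+1)$.*

*3) For every $M>0$ there is a constant $\rho_2$, depending also on $M$, with the following property. If $p_b<\rho_2$ and step $b+1$ has type (c) or (d), then $p_a\ge Mp_b$.*

*Proof.* 1) Step $b$, and the first auxiliary step if there is one, are Armijo steps with $q>0$. If such a step $j$ has $P\le\sigma_2p_j$, it is a WWP step and (9) applies. Otherwise (7) gives $p_{j+1}\ge\sigma_2p_j/(2K)$. The remaining steps increase $p_j$ by (15).

2) This follows from (7), because $|B|/S<1/\|g_+\|$.

3) Suppose the assertion fails. Then there is a sequence of counterexamples with $\rho:=p_b\to0$ and $p_a<M\rho$. The function and the dimension may vary along this sequence, but the data of Remark 3.2 are fixed. We pass to subsequences freely and take limits only of scalars.

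We have $1/\rho\le N\le1/\rho+3$. By part 1,

$$c\rho\le p_j\le C\rho\qquad(b\le j\le a). \tag{16}$$

For type (c), (10) gives $p_{b+1}\le C_1N^{-2}p_a=O(\rho^3)$, contradicting (16). So step $b+1$ has type (d).

Write $\bar x=x_{b+1}$, $\bar g=g_{b+1}$ and $u=u_b$, and let $v$ be the vector in the certificate of step $b$. For small $\rho$, all points used below lie within $R$ of $\bar x$, and $\|v\|\le L$. For fixed $i\ge1$ with $b+i\le a$, put

$$\varsigma_i=\prod_{j=b}^{b+i-1}\operatorname{sign}B_j,\qquad W_i=\varsigma_iu_{b+i}-u,\qquad \kappa_i=u^Tv+2v^TW_i.$$

By (7) and (16), $W_i=O(\rho)$. Here and below, the $O$-constants may depend on $i$. We may assume that $\varsigma_i$ does not vary along the sequence.

*Step A: the data of a probe.* We claim that every $i$-th probe at $x_{b+i}$ satisfies

$$y/t=\varsigma_iv+O(\rho),\qquad q/t=\kappa_i+O(\rho^2). \tag{17}$$

For $|\theta|\le N^{m+2}r$ and small vectors $W$, (13) and Lipschitz continuity give

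$$g(\bar x+\theta u+W)=\bar g+\theta v+O(r+\|W\|). \tag{18}$$

Integrating first along $u$ and then along $W$, we get

$$f(\bar x+\theta u+W)=f(\bar x)+\bar g^T(\theta u+W)+\tfrac12\theta^2u^Tv+\theta v^TW+O\big(r|\theta|+r\|W\|+\|W\|^2\big). \tag{19}$$

Let $h=N^ir$, so that $r\le h/N\le\rho h$. The earlier probes have total length at most $2h$. Hence $x_{b+i}=\bar x+\theta_0u+W_0$ with $|\theta_0|\le2h$ and $W_0=O(\rho h)$. The point $x_{b+i}+tu_{b+i}$ corresponds to

$$\theta=\theta_0+\varsigma_it,\qquad W=W_0+\varsigma_itW_i.$$

For $0\le t\le Nh$ we have $|\theta|\le(N+2)h\le N^{m+2}r$. Since a probe has $t>h$, (18) gives the first part of (17).

By (19), on $[0,Nh]$ the function $\varphi_{b+i}$ differs by $O(\rho^2N^2h^2)$ from a quadratic polynomial $Q$ with $Q''=\kappa_i$ and

$$Q'(0)=(\bar g+\theta_0v)^Tu_{b+i}+\varsigma_iv^TW_0=-p_{b+i}+O(\rho h).$$

The second quotient in (14) is therefore $\kappa_i+O(\rho^2+\rho/N)=\kappa_i+O(\rho^2)$. This proves (17).

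Since $t<\rho^2$, we also have $P=p_{b+i}+O(\rho^2)>0$ and $g_+=\bar g+o(1)$. By (16) and Lipschitz continuity, the probe satisfies the Armijo condition for small $\rho$.

*Step B: the first probe.* This probe has $q>0$, $P>0$ and $B<0$. So (4) gives $|B|\le\|g_+\|\|y\|/q$. Since $p_{b+2}=O(\rho)$, (7) yields

$$0<q/t\le C\rho\|y/t\|\le C\rho(\|v\|+\rho).$$

On the other hand, (12) and (17) give $q/t\ge c\rho-C\rho(\|v\|+\rho)$. Hence $\|v\|$ is bounded away from zero. It also follows that $\kappa_i=O(\rho)$ for each fixed $i$, and that $\Lambda\to\lambda$ at the corresponding probes.

We may thus define, along subsequences,

$$\gamma=\lim\frac{\bar g^Tv}{\|\bar g\|\|v\|},\qquad \xi_i=\lim\frac{\varsigma_ip_{b+i}}{\rho\|\bar g\|}\ne0,\qquad \chi_i=\lim\frac{\kappa_i}{\rho\|v\|}.$$

By (4) and (17), an $i$-th probe satisfies

$$\frac{(q/t)^2B}{\rho\|\bar g\|\|v\|^2}\to\varsigma_i(\gamma\chi_i+\lambda\xi_i). \tag{20}$$

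For $i=1$ the left side is negative, while $\varsigma_1\xi_1>0$. Writing $w_i=|\xi_i/\chi_i|$, we conclude that

$$\gamma\xi_1\chi_1<0,\qquad \lambda w_1\le|\gamma|\le1. \tag{21}$$

*Step C: the limiting recursion.* We prove by induction on $i$ that, along a subsequence, the $i$-th probe is accepted and

$$\gamma\xi_{i+1}\chi_{i+1}<0,\qquad |\gamma|w_{i+1}\le1. \tag{22}$$

Suppose the earlier probes have been accepted. Since $m\to\infty$, an $i$-th probe is chosen. By (21) or the induction hypothesis, $\chi_i\ne0$, so $q\ne0$ for small $\rho$. From (17) and (20),

$$\frac z{\|\bar g\|}=\frac{\xi_i}{\chi_i}\frac v{\|v\|}+o(1),\qquad \frac S{\|\bar g\|^2}\to1+\lambda w_i^2,\qquad \frac{\rho\varsigma_iB}{\|\bar g\|}\to\frac{\gamma\chi_i+\lambda\xi_i}{\chi_i^2}. \tag{23}$$

The first probe is accepted by hypothesis. For $i\ge2$ and small $\rho$, all acceptance conditions hold except possibly $p_+>p_{b+i}$.

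If $\gamma\chi_i+\lambda\xi_i=0$, then (5) and (23) give $p_+/\rho\to\infty$. The probe is then accepted, which contradicts (16). Hence $\gamma\chi_i+\lambda\xi_i\ne0$, so $|B|$ is of exact order $1/\rho$ and $p_+=(1+o(1))S/|B|$.

Define the quantities of index $i+1$ from this trial step. By (5), $u+W_{i+1}$ is the normalization of

$$u+W_i+\frac{z-g_+}{\varsigma_iB}.$$

Since $u_{b+i}^T(z-g_+)=2P$, the squared norm of this vector is $1+4P/B+O(\rho^2)=1+O(\rho^2)$. Therefore

$$\kappa_{i+1}=\kappa_i+\frac{2v^T(z-g_+)}{\varsigma_iB}+O(\rho^2).$$

With (23) we obtain

$$\xi_{i+1}=\frac{\chi_i^2+\lambda\xi_i^2}{\gamma\chi_i+\lambda\xi_i},\qquad \chi_{i+1}=\chi_i\,\frac{(2+\lambda)\xi_i-\gamma\chi_i}{\gamma\chi_i+\lambda\xi_i}. \tag{24}$$

The product $\gamma\xi_{i+1}\chi_{i+1}$ has the sign of $(2+\lambda)\gamma\xi_i\chi_i-\gamma^2\chi_i^2$, which is negative. As $\xi_i$ and $\gamma\chi_i$ have opposite signs, (24) also gives

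$$w_{i+1}=\frac{1+\lambda w_i^2}{(2+\lambda)w_i+|\gamma|},\qquad \left|\frac{\xi_{i+1}}{\xi_i}\right|=\frac{1+\lambda w_i^2}{\big||\gamma|w_i-\lambda w_i^2\big|},\qquad \left|\frac{\chi_{i+1}}{\chi_i}\right|\ge1+\frac{2w_i}{1+\lambda w_i}. \tag{25}$$

The inequality $|\gamma|w_{i+1}\le1$ is equivalent to $\lambda|\gamma|w_i\le2+\lambda$. This holds by (21) for $i=1$ and by the induction hypothesis for $i\ge2$. So (22) holds.

For $i\ge2$, the bound $|\gamma|w_i\le1$ and (25) give $|\xi_{i+1}|>|\xi_i|$. Hence $p_+>p_{b+i}$ for small $\rho$, and the probe is accepted. This completes the induction.

*Step D: the contradiction.* By (25), for all $i\ge2$,

$$w_i\ge\inf_{w>0}\frac{1+\lambda w^2}{(2+\lambda)w+1}>0.$$

So $|\chi_i|$ grows at least geometrically, and $|\xi_i|=w_i|\chi_i|\to\infty$. But $p_{b+i}\le p_a<M\rho$ gives $|\xi_i|\le M/\eta$ for all $i\ge2$. This contradiction proves part 3. □

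We can now state the main theorem.

**Theorem 4.5.** *Let Assumption 3.1 hold, and let $0<\tau_1\le1$ and $\tau_2,\tau_3>0$. Every sequence generated by Algorithm 2.3 with C-WWP has the following properties.*

*1) For each $\epsilon>0$, an iterate with $\|g_k\|<\epsilon$ is reached within a number of iterations bounded in terms of $\epsilon,L,D,R,\Delta$ and $\tau_1,\tau_2,\tau_3,\sigma_1,\sigma_2,\delta$ alone. In particular, the method stops at a stationary point or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*2) If the sequence is infinite, then for every accumulation point $x^*$ there is a stationary accumulation point $\hat x$ such that $f$ is constant on $[x^*,\hat x]$.*

*3) Suppose that the sequence is infinite and that $f$ is constant on no segment in $\Omega$ joining a nonstationary point to a stationary point. Then*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*This hypothesis on $f$ holds if $f$ is real analytic, and also if all its stationary points in $\Omega$ are global minimizers.*

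*Proof.* Fix $\eta>0$. Take $\rho_2$ from Theorem 4.4 with $M=2/a_1$, and put

$$\rho_0=\min\{\rho_1,\ \rho_2,\ \delta\eta,\ \eta/(K+1)\}.$$

Let $\mathcal I$ be an interval of indices on which $\|g_j\|\ge\eta$. Let $j_1<\dots<j_l$ be consecutive main indices in $\mathcal I$, all with $p_j<\rho_0$. We claim that

$$p_{j_l}\ge a_12^{l-1}p_{j_1}. \tag{26}$$

These steps are all certified, since $p_j<\delta\|g_j\|$. If $j_{i+1}=j_i+1$, then step $j_{i+1}$ has type (a). Otherwise an auxiliary block intervenes. By part 2 of Theorem 4.4 it does not have type (b), so part 3 gives $p_{j_{i+1}}\ge(2/a_1)p_{j_i}$.

Split the list at the auxiliary blocks and apply Lemma 3.4 to each piece. Each piece contributes one factor $a_1$, and each block cancels one such factor. This proves (26).

1) Take $\eta=\epsilon$, and let $\mathcal I$ start at $0$. Then $p_0=\|g_0\|>\rho_0$. Consider a maximal list of consecutive main indices in $\mathcal I$ with $p_j<\rho_0$. By part 1 of Theorem 4.4, its first member has $p_j\ge a_2\rho_0$. So (26) shows that every main index in $\mathcal I$ satisfies

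$$p_j\ge\rho_*:=a_1a_2\rho_0.$$

By (8), there are at most $L\Delta/(\sigma_1(1-\sigma_2)\rho_*^2)$ such indices. Each is followed by at most $\lceil\ln(1/\rho_*+3)\rceil$ auxiliary steps. This bounds the length of $\mathcal I$.

2) We first show that $p_k\to0$. Along the main indices this follows from (8). If an auxiliary block lies between the main indices $b<a$, then $p_j\le p_a$ for $b+2\le j\le a$. By (7), $p_{b+1}=P+q\le2Kp_a+Lt_{b+1}$. Multiplying by $p_{b+1}\le LD$ and using the Armijo condition, we get

$$p_{b+1}^2\le2KLD\,p_a+\frac L{\sigma_1}(f_{b+1}-f_{b+2})\to0.$$

Now let $x_k\to x^*$ along a subsequence. If $g(x^*)=0$, take $\hat x=x^*$. Otherwise fix $0<\eta<\|g(x^*)\|$. By part 1 there is a first $k'>k$ with $\|g_{k'}\|<\eta$. Put $\mathcal I=\{k,\dots,k'-1\}$. Let $\omega$ be the supremum of $p_j$ over all $j$ from the last main index not exceeding $k$ onwards. Then $\omega\to0$, so we may assume $\omega<\min\{\rho_0,1\}$.

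If $j_1<\dots<j_l$ are the main indices in $\mathcal I$, then (26) gives

$$p_{j_i}\le a_1^{-1}2^{i-l}\omega.$$

For a block between two of them, say $b<a$, (15) and part 1 of Theorem 4.4 give

$$\sum_{b<j<a}p_j\le p_a/a_2+mN^{-1/2}\le C\big(p_a+p_b^{1/3}\big).$$

At most two other blocks meet $\mathcal I$, and each contributes at most $\omega+C\omega^{1/3}$. Summing the geometric series, we obtain $\sum_{j\in\mathcal I}p_j=O(\omega^{1/3})$. By (7), the quantity $\Theta$ of Lemma 3.5 tends to zero.

Since $p_j<\delta\|g_j\|$ on $\mathcal I$, each step with index in $\mathcal I$ is either downward or shorter than $N^{-2}\le\omega^2$. Hence $f\to f_\infty$ uniformly on these steps. After passing to a further subsequence, Lemma 3.5 gives an accumulation point $x^\eta$ with $\|g(x^\eta)\|\le\eta$ and $f=f_\infty$ on $[x^*,x^\eta]$. Any limit point $\hat x$ of $x^\eta$ as $\eta\to0$ has the required properties.

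3) By part 2, every accumulation point is stationary, and $\Omega$ is compact. Analytic functions satisfy the hypothesis as in Theorem 3.6. If $\hat x$ is a global minimizer and $f(x^*)=f(\hat x)$, then $x^*$ is stationary too. □

**Remark 4.6.** While the cosine of the angle between $d_k$ and $-g_k$ stays at least $\delta$, C-WWP is the ordinary WWP line search, and $\delta$ may be arbitrarily small. The other branches are a theoretical safeguard in exact arithmetic. Test (13) is expensive, and we claim no bound on the number of evaluations. The iteration bound is not explicit, because $\rho_2$ is obtained by contradiction. We report no numerical experiments.

**Remark 4.7.** Formula (3) is never altered, although a step of type (b) has an effect similar to a restart. Steps in Stage 3 may have $s_k^Ty_k<0$, and the test $\Lambda>\lambda/2$ preserves sufficient descent there.

## 5. Conclusion

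Under Assumption 3.1, we have shown the following.

- The M-WWP line search of [2] cannot generate an infinite sequence.
- For $\tau_2,\tau_3>0$, the monotone C-WWP line search is well defined. With it, the unmodified family reaches every positive gradient tolerance within a dimension-free number of iterations.
- For these parameters, the whole gradient sequence tends to zero unless $f$ is constant on a segment joining a nonstationary point to a stationary point.
- For real analytic functions, downward WWP steps give $g_k\to0$ for every member of the family.

Two questions remain open. We do not know whether a monotone line search can remove the segment exception from Theorem 4.5. We also do not know whether part 1 of that theorem has a counterpart when $\tau_2\tau_3=0$.
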